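# Worst-case exponential growth of rounding errors in the conjugate functional gain SMO algorithm for the LS-SVM model, and a stable restart

Claude

*Autonomous unpublished manuscript*

**Abstract**

The conjugate functional gain sequential minimal optimization (CFGSMO) algorithm trains the least squares support vector machine (LS-SVM) without ever restarting its search direction. We ask whether this is safe in finite precision. We give an open set of four-sample problems with the linear kernel on which, for a large penalty parameter $\gamma$, the product of the conjugate parameters reaches order $e^{c\gamma}$ in exact arithmetic. In the standard rounding model with unit roundoff $u$, two rounding errors can then make the algorithm stop at a point whose true optimality violation is at least of order $u^2e^{c\gamma}$. On these problems, at a fixed tolerance, the word length that protects against all admissible errors is of order $\gamma$, up to logarithmic factors. Under every choice of rounding errors the product reaches order $\min\{e^{c\gamma},u^{-1/2}\}$, and the exponent $1/2$ is optimal. We also propose a restart rule that stores one extra scalar. With this rule, a word length logarithmic in $\gamma$ suffices for every positive semidefinite kernel.

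**Keywords** LS-SVM model · Sequential minimal optimization · Conjugate direction · Rounding error · Restart

## 1 Introduction

The least squares support vector machine (abbreviated as LS-SVM) of Suykens and Vandewalle [1] is trained by minimizing a convex quadratic under one linear constraint. Keerthi and Shevade [2] adapted Platt's sequential minimal optimization (abbreviated as SMO) [3] to this problem. López and Suykens [4] studied second-order working set selection for it, and Bo et al. [5] introduced the functional gain SMO (abbreviated as FGSMO).

Torres-Barrán et al. [6] made each SMO direction conjugate to the preceding one. Their algorithm is designed for the standard support vector machine, and it restarts whenever a box constraint clips the step. Yu, Ma and Li [7] combined this recurrence with FGSMO and obtained the conjugate functional gain SMO (abbreviated as CFGSMO). The LS-SVM has no box constraints, so they removed the restart. They proved asymptotic convergence and reported the largest savings at large values of the penalty parameter $\gamma$.

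A restart, however, also discards the rounding errors stored in the direction. Without it, an error made at step $m$ reaches step $k$ multiplied by the product $r_{m+1}\cdots r_k$ of the conjugate parameters. For the conjugate gradient (abbreviated as CG) method, the corresponding product is at most the condition number in exact arithmetic. Hence we ask: *is there a comparable bound for CFGSMO, or is a restart needed after all?*

We show that no polynomial bound exists. On an open set of four-sample problems with the linear kernel and large $\gamma$, the iteration follows an interval map with expanding iterates for a number of steps proportional to $\gamma$. During these steps the exact directions stay bounded, while the product grows exponentially. For a fixed tolerance and worst-case rounding errors, CFGSMO needs between $c\gamma$ and $C\gamma\log^2\gamma$ bits on these problems. A restart triggered by one running scalar reduces this to $O(\log\gamma)$ bits, and this upper bound holds on every fixed training set. To our knowledge, these are the first finite-precision results for conjugate SMO.

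Section 2 fixes the algorithm and the rounding model, and Sect. 3 reviews related error analyses. The restart is proposed in Sect. 4. Section 5 proves the lower bounds, Sect. 6 proves the upper bounds, and Sect. 7 concludes. The main symbols are collected in Table 1.

**Table 1** Notation

| Notation | Meaning | Notation | Meaning |
|---|---|---|---|
| $\widetilde K$ | $K+\gamma^{-1}I$ | $u$ | Unit roundoff |
| $G(\alpha)$ | True gradient | $g_k$ | Stored gradient |
| $V(g)$ | $\max_\ell [g]_\ell-\min_\ell [g]_\ell$ | $\epsilon$ | Tolerance |
| $s_k$, $r_k$ | Direction, conjugate parameter | $R_{m,k}$ | $\lvert r_{m+1}\cdots r_k\rvert$ |
| $\kappa$ | $1+\gamma\max_\ell K_{\ell\ell}$ | $\lVert\cdot\rVert$ | Euclidean or spectral norm |

## 2 Preliminaries of the LS-SVM model and CFGSMO

### 2.1 The algorithm

Let $K$ be the positive semidefinite kernel matrix of the samples $(x_\ell,y_\ell)$, $\ell=1,\dots,n$. The dual problem is

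$$
\min_\alpha\ \tfrac12\alpha^T\widetilde K\alpha-y^T\alpha\qquad\text{s.t.}\quad \mathbf 1^T\alpha=0. \tag{1}
$$

Its gradient is $G(\alpha)=\widetilde K\alpha-y$. A feasible $\alpha$ is optimal exactly when the violation $V(G(\alpha))$ vanishes. Note that $V$ is a seminorm.

Put $d_{i\ell}=\widetilde K_{ii}+\widetilde K_{\ell\ell}-2\widetilde K_{i\ell}$. From a stored gradient $g$, the functional gain rule selects

$$
i=\arg\max_\ell\,\lvert [g]_\ell\rvert,\qquad j=\arg\max_{\ell\ne i}\ ([g]_\ell-[g]_i)^2/d_{i\ell}. \tag{2}
$$

Ties may be broken arbitrarily.

**Algorithm 1** CFGSMO [7]

Set $\alpha_0=s_0=t_0=0$, $g_0=-y$ and $\tau_0=1$. For $k=1,2,\dots$:

1. If $V(g_{k-1})\le\epsilon$, return $\alpha_{k-1}$.
2. Select $(i,j)$ from $g_{k-1}$ by (2), and put $h_k=e_j-e_i$.
3. $r_k\leftarrow-h_k^Tt_{k-1}/\tau_{k-1}$.
4. $s_k\leftarrow h_k+r_ks_{k-1}$ and $t_k\leftarrow\widetilde Kh_k+r_kt_{k-1}$.
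5. $\tau_k\leftarrow h_k^Tt_k$ and $\rho_k\leftarrow-h_k^Tg_{k-1}/\tau_k$.
6. $\alpha_k\leftarrow\alpha_{k-1}+\rho_ks_k$ and $g_k\leftarrow g_{k-1}+\rho_kt_k$.

This is Algorithm 4 of [7], with the initial gradient read as $G(0)=-y$ and with $h_k$ oriented to agree with the update of $t_k$. A product with $h_k$ is evaluated as a difference of two entries or two columns.

### 2.2 The rounding model

We use the standard model [8]. The inputs $\widetilde K$ and $y$ are given exactly, and comparisons are exact. The result of each arithmetic operation is multiplied by some $1+\eta$ with $|\eta|\le u\le1/2$. Any execution of this kind is called a *$u$-run*, and $\log_2(1/u)$ is the *word length*. The exact run has $u=0$. From now on, the symbols of Algorithm 1 denote computed values.

## 3 Related works on rounding errors

### 3.1 Conjugate gradient

Greenbaum [9] bounded the gap between the true and the recursively updated residual. Gutknecht and Strakoš [10] showed that three-term recurrences can amplify local errors. Cools et al. [11] and Carson et al. [12] analyzed CG variants that update the matrix–direction product recursively, as line 4 does.

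The closest case is [11, Sect. 2.2], where local errors are multiplied by products of the CG parameters. In exact arithmetic such a product is a ratio of squared residual norms. It is therefore at most the condition number, because the energy norm of the error decreases. Our Lemma 4.1 follows this style of analysis. The idea of triggering a correction by a running error estimate comes from residual replacement [11, 13].

### 3.2 Row and coordinate methods

Dereziński et al. [14] studied numerical instability in randomized Kaczmarz and an accelerated variant, and repaired it by iterative refinement. Their error bounds are polynomial in the condition number. For conjugate SMO, the convergence results in [6, 7] assume exact arithmetic.

## 4 The proposed restarted CFGSMO

Define

$$
R_{m,k}=|r_{m+1}\cdots r_k|,\qquad w_k=\sum_{m=1}^kR_{m,k},\qquad S_k=\sum_{m=1}^kw_m, \tag{3}
$$

where $R_{k,k}=1$. Then $w_0=0$, $w_k=1+|r_k|w_{k-1}$ and $R_{m,k}w_m\le w_k$. The proposed algorithm keeps $w_k$ near or below a threshold $W\ge1$.

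**Algorithm 2** Restarted CFGSMO

Run Algorithm 1 with an additional scalar $\hat w$, initially $0$. After line 3, insert:

3a. $\hat w\leftarrow1+|r_k|\hat w$. If $\hat w>W$, set $r_k\leftarrow0$ and $\hat w\leftarrow1$.

In exact arithmetic, a restarted step is an FGSMO step. Every step therefore still gains at least as much as FGSMO would from the same point, as in [7, Lemma 5.1].

For $k\ge1$, the following four defects vanish in exact arithmetic:

$$
E_k=t_k-\widetilde Ks_k,\qquad \mu_k=\mathbf 1^Ts_k,\qquad \chi_k=\tau_k-s_k^Tt_k,\qquad \delta_k=g_k^Ts_k .
$$

**Lemma 4.1** *There is an absolute constant $C$ with the following property. Consider a $u$-run of Algorithm 1 in which any of the $r_m$ may be reset to $0$. Let $B\ge\max\{2,n,\|\widetilde K\|\}$, and suppose that $|r_m|,\|s_m\|,\|t_m\|\le B$ for $m\le k$. Then*

$$
\|E_k\|,\ |\mu_k|\le B^Cuw_k,\qquad |\chi_k|\le B^Cuw_k^2 .
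$$

*If also $\|g_0\|\le B$ and $|\rho_m|,\|g_m\|\le B$ for $m\le k$, then $|\delta_k|\le B^Cuw_kS_k$.*

*Proof* Write $\doteq$ for equality up to $u$ times a fixed power of $B$. Line 4 gives

$$
E_m\doteq r_mE_{m-1},\qquad \mu_m\doteq r_m\mu_{m-1},
$$

and the first two bounds follow. Since $\widetilde K$ is symmetric,

$$
s_{m-1}^Tt_m\doteq\left(h_m^Tt_{m-1}+r_m\tau_{m-1}\right)-h_m^TE_{m-1}-r_m\chi_{m-1}. \tag{4}
$$

The bracket is $\doteq0$ unless $r_m$ was reset to $0$. In both cases,

$$
\chi_m\doteq-r_ms_{m-1}^Tt_m\doteq r_m^2\chi_{m-1}+r_mh_m^TE_{m-1}. \tag{5}
$$

We have $r_1=0$ and $w_m^2=r_m^2w_{m-1}^2+2|r_m|w_{m-1}+1$. Induction in (5) therefore gives the bound on $\chi_k$.

Finally, $\rho_m\tau_m\doteq-h_m^Tg_{m-1}$ yields $\delta_m\doteq r_m\delta_{m-1}-\rho_m\chi_m$. The last bound follows from $\sum_{m\le k}R_{m,k}w_m^2\le w_kS_k$. □

## 5 Instability without restart

### 5.1 A four-sample problem

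Take the linear kernel and the data

$$
x_1=(-24,27),\quad x_2=(-25,28),\quad x_3=(-16,33),\quad x_4=(-24,9),\quad y^\circ=(14,12,2,-22)^T. \tag{6}
$$

Let $X^\circ$ be the matrix with rows $x_\ell$. The vectors orthogonal to $\mathbf 1$ and to both columns of $X^\circ$ are the multiples of $(-88,72,9,7)^T$. This vector has inner product $-504$ with $y^\circ$. Hence $N=[\mathbf 1,X^\circ,y^\circ]$ is invertible.

We first study the *limit iteration*, which is the exact Algorithm 1 with $\widetilde K$ replaced by $X^\circ X^{\circ T}$. In this case

$$
d_{12}=2,\quad d_{13}=100,\quad d_{14}=324,\quad d_{23}=106,\quad d_{24}=362,\quad d_{34}=640 .
$$

For a run with data matrix $X$, put

$$
v_k=X^Ts_k,\qquad \Delta_k=X^Th_k,\qquad \omega_0=(0,2)^T,\qquad \omega_k=\omega_{k-1}+\rho_kv_k .
$$

In the limit iteration $t_k=X^\circ v_k$ and $\tau_k=\|v_k\|^2$. Moreover $v_1=\Delta_1$, and for $k\ge2$

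$$
r_k=-\frac{\Delta_k^Tv_{k-1}}{\|v_{k-1}\|^2},\qquad v_k=\Delta_k+r_kv_{k-1}. \tag{7}
$$

The stored gradient is $g_k=F(\omega_k)$, where $F(\omega)=X^\circ(\omega-\omega_0)-y^\circ$. For $\omega=(a,b)$,

$$
F_1=-24a+27b-68,\quad F_2-F_1=b-a,\quad F_3-F_1=8a+6b,\quad F_4-F_1=72-18b. \tag{8}
$$

The first working set is $(4,1)$, so $v_1$ is vertical. By (7), consecutive vectors $v_k$ are perpendicular. Thus odd steps change only $b$ and even steps change only $a$. Each step ends on the line $F_i=F_j$.

**Table 2** Steps of the limit iteration. In rows 6–7, $z\in[17,33]$. In rows 8–9, $z\in[31,68]\cup[-90,-23]$.

| Row | $\omega$ | $F(\omega)$ | $(i,j)$ | Next $\omega$ | $\lvert r\rvert$ |
|---|---|---|---|---|---|
| 1 | $(0,2)$ | $(-14,-12,-2,22)$ | $(4,1)$ | $(0,4)$ | $0$ |
| 2 | $(0,4)$ | $(40,44,64,40)$ | $(3,1)$ | $(-3,4)$ | $1/3$ |
| 3 | $(-3,4)$ | $(112,119,112,112)$ | $(2,1)$ | $(-3,-3)$ | $1/8$ |
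| 4 | $(-3,-3)$ | $(-77,-77,-119,49)$ | $(3,4)$ | $(18,-3)$ | $24$ |
| 5 | $(18,-3)$ | $(-581,-602,-455,-455)$ | $(2,1)$ | $(18,18)$ | $1/8$ |
| 6 | $(z,z)$ | $(3z-68,\ 3z-68,\ 17z-68,\ 4-15z)$ | $(4,3)$ | $(9-3z,z)$ | $24$ |
| 7 | $(9-3z,z)$ | $(99z-284,\ 103z-293,\ 81z-212,\ 81z-212)$ | $(2,1)$ | $(9-3z,9-3z)$ | $1/8$ |
| 8 | $(z,z)$ | as in row 6 | $(3,1)$ | $(-\frac34z,z)$ | $6$ |
| 9 | $(-\frac34z,z)$ | $(45z-68,\ \frac{187}4z-68,\ 45z-68,\ 27z+4)$ | $(2,1)$ | $(-\frac34z,-\frac34z)$ | $1/8$ |

A *round* consists of four steps leading from $(z,z)$ to $(z',z')$. Let $\Pi$ be the product of its four values of $|r|$. There are two types:

$$
\begin{aligned}
&\text{A (rows 6, 7, 8, 9):} && z\in[17,33], && z'=\tfrac94(z-3), && \Pi=\tfrac94;\\
&\text{B (rows 8, 9, 8, 9):} && z\in[31,68], && z'=\tfrac9{16}z, && \Pi=\tfrac9{16}.
\end{aligned} \tag{9}
$$

The two ranges overlap to leave room for perturbations.

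**Lemma 5.1** *At $(z,z)$ with $z\in[17,68]$, both $|F_3|$ and $|F_4|$ exceed $|F_1|=|F_2|$, and $|F_3|-|F_4|=2(z-32)$. Apart from this choice between $i=3$ and $i=4$, every index in Table 2 is the unique maximizer in (2). Every round stays in the ranges of the table and has $z'\in[17.4,67.5]$. Throughout the table, $V(F)\ge7$.*

*Proof* The entries follow from (7) and (8). Rows 1–5 are checked by substitution. The closest comparison for $j$ is $21^2/2>147^2/106$ in row 5.

On the diagonal with $z\in[17,68]$, we have $|F_1|\le136$ and $|F_3|,|F_4|\ge221$. For $z\le-23$, the largest modulus is $|F_3|=17|z|+68$. Sample 2 is never the partner in rows 6 and 8, because $F_2=F_1$, $d_{24}>d_{14}$ and $d_{23}>d_{13}$. The remaining comparisons in rows 6 and 8 are, respectively,

$$
\frac{|F_4-F_3|}{|F_4-F_1|}=\frac{32z-72}{18z-72}>\frac{16}9>\sqrt{\frac{640}{324}},
\qquad
\frac{|F_3-F_4|}{|F_3-F_1|}\le\frac{32+72/23}{14}<2.51<\sqrt{\frac{640}{100}} .
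$$

In rows 7 and 9, all entries have one sign and $F_2$ has the largest modulus. In row 7, $F_3=F_4$ and $d_{23}<d_{24}$. In row 9, $F_1=F_3$ and $d_{12}<d_{23}$. The remaining comparisons are, respectively,

$$
\frac{|F_2-F_3|}{|F_2-F_1|}=\frac{22z-81}{4z-9}<5.5<\sqrt{\frac{106}2},
\qquad
\frac{|F_2-F_4|}{|F_2-F_1|}\le\frac{79+288/23}{7}<13.1<\sqrt{\frac{362}2}.
$$

Halfway through a round, the diagonal coordinate lies in $[-90,-42]$ for type A and in $[-51,-23.25]$ for type B. Multiplication by $-3/4$ gives the range of $z'$. The smallest violation is $7$, in row 3. □

### 5.2 Finite penalty and finite precision

Now let $(X,y)$ differ from (6) by at most $\zeta$ in each entry. Let $\widetilde K=XX^T+\gamma^{-1}I$ and $0<\epsilon\le1$. For a $u$-run of Algorithm 1, put

$$
\theta_k=\zeta+k/\gamma+uS_k^2 .
$$

In particular, $\theta_1=\zeta+1/\gamma+u$.

**Lemma 5.2** *There are absolute constants $\theta\in(0,1/8]$ and $c_0>0$ with the following property. If $k\ge1$ and $\theta_k\le\theta$, then step $k+1$ is executed, $|r_2-\frac13|\le0.1$, and*

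$$
|\rho_l|\ge c_0,\qquad R_{m,l}\ge c_0\,1.007^{\,l-m}\qquad(1\le m\le l\le k+1). \tag{10}
$$

*Proof* The run need not stay near a single orbit of the limit iteration. We therefore compare each round with its own limit round, whose parameter $z$ is the first coordinate of the current $\omega$.

Let $B_0$ be the maximum of $\|N^{-T}(0,v^T,(\omega-\omega_0)^Tv)^T\|$ over the steps of Table 2. Fix an absolute constant $B\ge2+25(B_0+1)$. Take it large enough to exceed by at least $1$ both $\|X^\circ X^{\circ T}\|$ and the norms of all $r,\rho,v,t,\tau,g,\omega$ in the table. In Steps 1–4, the constants in $O(\cdot)$ depend only on $B$.

We prove the following claim by induction on the step. The run uses the working sets of rows 1–5 and then those of rounds (9). Its values $r,\rho,v,t,\tau,g,\omega$ are within $C_1\theta$ of the limit values, and $\|s\|\le B$. The constant $C_1$ is chosen in Step 3. After that, $\theta$ is chosen small, and in particular $C_1\theta\le0.01$.

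For the first five steps, the claim follows from Lemma 5.1 and local Lipschitz continuity. Suppose that it holds up to step $k\ge5$ and that $\theta_k\le\theta$. Then Lemma 4.1 applies, and $\|v_m\|\ge1/2$ for $1\le m\le k$.

*Step 1: the stored quantities.* We have $t_m=Xv_m+s_m/\gamma+E_m$. Summing the gradient updates gives

$$
g_m=X(\omega_m-\omega_0)-y+O(m/\gamma+uS_m).
$$

Lines 5 and 6 also give $h_m^Tg_m=O(u)$. Hence, for $1\le m\le k$,

$$
t_m=Xv_m+O(\theta),\quad \tau_m=\|v_m\|^2+O(\theta),\quad g_m=F(\omega_m)+O(\theta),\quad h_m^TF(\omega_m)=O(\theta). \tag{11}
$$

*Step 2: the directions.* For $2\le m\le k$, (4) and Lemma 4.1 give

$$
v_{m-1}^Tv_m=s_{m-1}^T(t_m-E_m-s_m/\gamma)=O\!\left(\gamma^{-1}+uw_{m-1}^2+uw_m\right).
$$

These errors sum to $O(\theta)$, and $v_1$ is within $O(\theta)$ of vertical. So $v_m$ makes an angle $O(\theta)$ with the vertical axis for odd $m$, and with the horizontal axis for even $m$. By (11), the relations (7) hold up to $O(\theta)$. Therefore $v_m$ is within $O(\theta)$ of the projection of $\Delta_m$ onto that axis.

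*Step 3: the current round.* Let $m\le k$ be the last step before the round containing step $k+1$. Its working set is $(2,1)$. By (8), (11) and Step 2,

$$
\omega_m=(z,z)+O(\theta),\qquad v_m=(0,-1)+O(\theta).
$$

The induction hypothesis and Lemma 5.1 give $z\in[17,68]$. Thus $g_m,t_m,\tau_m,v_m,\omega_m$ are within $O(\theta)$ of the input of a limit round. The constant here does not depend on $C_1$.

At the first step of the round, $i\in\{3,4\}$. For small $\theta$, the choice $i=4$ forces $z\le33$, and the choice $i=3$ forces $z\ge31$. All other selections have a uniform margin, by Lemma 5.1 and compactness. The stopping test fails because $V(F)\ge7$.

Steps $m+1,\dots,k+1$ comprise a bounded number of operations, with denominators bounded away from zero. Their results are therefore within $O(\theta)$ of the limit values. Choose $C_1$ to cover this constant and the one for the first five steps.

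*Step 4: the size of $s$.* Lemma 4.1 gives $\mu_k,\delta_k=O(\theta)$. Together with (11), this yields

$$
N^Ts_k=\left(0,\ v_k^T,\ (\omega_k-\omega_0)^Tv_k\right)^T+O(\theta).
$$

So $\|s_k\|\le B_0+1$ for small $\theta$. Since $|r_{k+1}|\le24.01$, we get $\|s_{k+1}\|\le B$. This completes the induction.

*Step 5: growth.* The limit values of $|\rho|$ are bounded away from zero, which gives the first part of (10). By (9), each completed round satisfies

$$
\Pi\ge(1-O(C_1\theta))\,\frac{z'}z\times
\begin{cases}1.1&\text{for type A},\\ 1&\text{for type B},\end{cases}
$$

because $z/(z-3)\ge1.1$ on $[17,33]$. Since $68(9/16)^2<31$, any three consecutive rounds include one of type A. The ratios $z'/z$ telescope. For small $\theta$, the product over $3p$ consecutive rounds is therefore at least $\frac{17}{68}1.09^p$.

Any $R_{m,l}$ consists of such a block and a bounded number of further factors, each at least $1/9$. As $1.007^{12}<1.09$, (10) follows. □

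### 5.3 The lower bounds

**Theorem 5.1** *There are an open neighborhood $U\subset(\mathbb R^2\times\mathbb R)^4$ of the data (6) and constants $c,\gamma_0,u_0>0$ with the following property. For data in $U$, the linear kernel, $\gamma\ge\gamma_0$, $0\le u\le u_0$ and $0<\epsilon\le1$, Algorithm 1 satisfies:*

*(a) Every $u$-run has a step $k$ with*

$$
R_{1,k}\ge c\min\{e^{c\gamma},u^{-1/2}\},
$$

*where $0^{-1/2}=\infty$.*

*(b) Given any $u$-run, one can change a single rounding error so that the original or the modified $u$-run has a step $m$ with*

$$
V\big(g_m-G(\alpha_m)\big)\ge c\min\{ue^{c\gamma},\sqrt u\}.
$$

*(c) Some $u$-run with at most two nonzero rounding errors stops and returns $\alpha$ with*

$$
V(G(\alpha))\ge c\,u^2e^{c\gamma}.
$$

*Proof* Define $U$ by $\zeta<\theta/3$, and take $u_0=\theta/3$ and $\gamma_0=3/\theta$. Then $\theta_1\le\theta$. The constant $c$ may decrease from line to line.

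(a) Let $k\ge2$ be the first index with $\theta_k>\theta$. By Lemma 5.2, the run reaches step $k$ and (10) holds up to that step. Either $k>\theta\gamma/3$ or $uS_k^2>\theta/3$.

In the first case, (10) gives $R_{1,k}\ge ce^{c\gamma}$. In the second case, we use

$$
S_k=R_{1,k}\sum_{1\le m\le l\le k}\frac1{R_{1,m}R_{l,k}}\le\frac{R_{1,k}}{c_0^2\,(1-1.007^{-1})^2},
$$

which gives $R_{1,k}\ge cu^{-1/2}$.

(b) The vectors $s$ and $\alpha$ do not enter the computation of $r,t,\tau,\rho,g$, the working sets or the stopping test. An error in $s$ or $\alpha$ leaves all of these unchanged.

The entry $[s_2]_1$ is a rounded sum close to $4/3$. Replace the error of this addition by one of $\pm u$ that differs from it by at least $u$. Keep all other relative errors. Then $[s_2]_1$ changes by at least $u$.

Take $k$ as in (a). Since $ku\le2uS_{k-1}^2\le1/4$ and $|r_2|<1$, the entry $[s_k]_1$ changes by at least

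$$
u(1-u)^{2k}R_{2,k}\ge\tfrac12uR_{1,k}.
$$

By line 6 and $|\rho_k|\ge c_0$, the entry $[\alpha_m]_1$ changes by at least $cuR_{1,k}$ for some $m\in\{k-1,k\}$. The other entries of $\alpha_m$ do not change.

For the data (6), $K_{11}-K_{41}=486$. So $V(\widetilde Ke_1)\ge1$ on $U$, after decreasing $\theta$ if necessary. The triangle inequality for $V$ proves (b).

(c) The exact run stops, by Corollary 6.1 below. By (a), it has a step $k$ with $R_{1,k}\ge ce^{c\gamma}$ and $|\rho_k|\ge c_0$. Insert an error $+u$ or $-u$ in $[s_2]_1$. As in (b), one of these two runs has $|[\alpha_m]_1|\ge cue^{c\gamma}$ for some $m\in\{k-1,k\}$.

In that run, insert a second error $+u$ or $-u$ in the addition producing $[\alpha_m]_1$. Both resulting runs stop at the same step as the exact run. Their outputs differ by $2u[\alpha_m]_1e_1$. Hence one of them has $V(G(\alpha))\ge u|[\alpha_m]_1|$. □

The next statement shows that the exponent $1/2$ in part (a) cannot be increased.

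**Proposition 5.1** *For every training set and every $u>0$, some $u$-run of Algorithm 1 satisfies*

$$
R_{1,k}^2\le\frac{\max_{i\ne j}d_{ij}}{u\,\min_{i\ne j}d_{ij}}\qquad\text{at every step }k.
$$

*Proof* Let all operations be exact except that $\tau_k=(1+u)h_k^Tt_k$. Then $E_k=0$, and the computation in (4) gives

$$
h_k^Tt_k=s_k^T\widetilde Ks_k+r_k^2\chi_{k-1},\qquad \chi_k=r_k^2\chi_{k-1}+u\,h_k^Tt_k .
$$

The quantities $s_k$ and $r_k$ cannot both vanish. By induction, $\tau_k>0$ and $\chi_k>0$. Thus, for $k\ge2$,

$$
uR_{1,k}^2\,h_1^T\widetilde Kh_1\le r_k^2\chi_{k-1}\le h_k^Tt_k=h_k^T\widetilde Kh_k-r_k^2\tau_{k-1}\le h_k^T\widetilde Kh_k .
$$

The case $k=1$ is immediate. □

## 6 Convergence in finite precision

### 6.1 The upper bounds

In this section, $K$ is any positive semidefinite kernel matrix. Scaling $y$ and $\epsilon$ together maps $u$-runs to $u$-runs, so we assume $\|y\|_\infty\le1$ and $0<\epsilon\le1$. The contraction argument below is the usual one for SMO-type methods (compare [6, 15]). The additional work is to control the defects and to keep $\tau_k$ away from zero.

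**Theorem 6.1** *There is an absolute constant $C$ with the following property. Let $M=2n\kappa W/\epsilon$ and $u\le M^{-2C}$. Then every $u$-run of Algorithm 2 stops after at most*

$$
T=1+8n\kappa\ln(16n\kappa/\epsilon^2)
$$

*steps. Its iterates satisfy*

$$
\|g_k-G(\alpha_k)\|+\gamma^{-1}|\mathbf 1^T\alpha_k|\le M^Cu, \tag{12}
$$

*and its output satisfies $V(G(\alpha))\le2\epsilon$. The same holds if additional restarts are made at arbitrary steps.*

*Proof* Divide $\widetilde K$ by its largest diagonal entry $\kappa/\gamma$. This leaves $r_k,s_k,g_k$ unchanged and multiplies $\alpha_k$ by $\kappa/\gamma$. We then have

$$
\kappa^{-1}I\preceq\widetilde K\preceq nI,\qquad 2/\kappa\le d_{ij}\le4 .
$$

Write $O^*(x)$ for a quantity bounded by $x$ times a fixed power of $M$. Put

$$
P=\widetilde K^{-1}-\frac{\widetilde K^{-1}\mathbf 1\mathbf 1^T\widetilde K^{-1}}{\mathbf 1^T\widetilde K^{-1}\mathbf 1},\qquad
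\Phi(g)=\tfrac12g^TPg=\tfrac12\min_{\beta\in\mathbb R}\,(g-\beta\mathbf 1)^T\widetilde K^{-1}(g-\beta\mathbf 1).
$$

Then

$$
V(g)^2/8\le\Phi(g)\le n\kappa V(g)^2/8. \tag{13}
$$

The left inequality follows from Cauchy–Schwarz and $d_{ij}\le4$. For the right one, take $\beta$ midway between the extreme entries of $g$.

Let $\tau_*=\epsilon^2/(50n\kappa^2)$. We show by induction that

$$
\begin{gathered}
\tau_*\le\tau_m\le8,\qquad \|s_m\|\le3\sqrt\kappa,\qquad \|t_m\|\le4\sqrt n,\\
g_m^T\widetilde K^{-1}g_m\le n\kappa,\qquad \Phi(g_m)\le\tfrac12n\kappa\,e^{-m/(8n\kappa)}.
\end{gathered} \tag{14}
$$

This holds for $m=0$. Suppose that it holds for $m<k$ and that step $k$ is executed. Then $V:=V(g_{k-1})\ge\epsilon/2$, so (13) and (14) give $k\le T$.

By (14), the values computed in line 3 up to step $k$ are bounded in modulus by $r_*=8\sqrt n/\tau_*$. Hence $s_k$ and $t_k$ are $O^*(1)$, and so are $\rho_m$ and $g_m$ for $m<k$. After step $m$ we have $(1-u)^{2m}w_m\le\hat w\le W$, so $w_m\le2W$ for $m\le k$. Lemma 4.1 now gives

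$$
E_k,\ \mu_k,\ \chi_k,\ \delta_{k-1}=O^*(u). \tag{15}
$$

Let $q=h_k^Tg_{k-1}$ and $d=h_k^T\widetilde Kh_k$. The index $i$ in (2) marks an extreme entry of $g_{k-1}$, and the opposite extreme is a candidate for $j$. The computed scores have relative error $O(\kappa u)$. Therefore

$$
q^2/d\ge V^2/8,\qquad |q|\ge\epsilon/(4\sqrt\kappa). \tag{16}
$$

By (15), $g_{k-1}^Ts_k=q+O^*(u)$. Cauchy–Schwarz and (14) then give

$$
s_k^T\widetilde Ks_k\ge\frac{(g_{k-1}^Ts_k)^2}{n\kappa}\ge2\tau_* .
$$

We also have

$$
\tau_k=s_k^T\widetilde Ks_k+O^*(u),\qquad \tau_k=d-r_k^2\tau_{k-1}+O^*(u).
$$

Thus $\tau_*\le\tau_k\le2d\le8$ and $s_k^T\widetilde Ks_k\le9$. This proves the first line of (14), and it gives $\rho_k=O^*(1)$.

For both $Q=\widetilde K^{-1}$ and $Q=P$, (15) gives $Qt_k=s_k+O^*(u)$. Expanding the gradient update and using (16), we obtain

$$
\tfrac12g_{k-1}^TQg_{k-1}-\tfrac12g_k^TQg_k=\frac{q^2}{2\tau_k}+O^*(u)\ge\frac{V^2}{64}.
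$$

Together with (13), this proves the second line of (14). The run therefore stops within $T$ steps.

Each $\alpha_k$ is $O^*(1)$. Step $k$ changes $g-G(\alpha)$ by $\rho_kE_k+O^*(u)$, and it changes $\mathbf 1^T\alpha$ by $\rho_k\mu_k+O^*(u)$. Summing over at most $T$ steps and undoing the scaling gives (12). At termination $V(g)\le\epsilon/(1-u)$, so $V(G(\alpha))\le2\epsilon$. □

**Corollary 6.1** *There is an absolute constant $C'$ such that, if*

$$
\log_2(1/u)\ge C'n\kappa\ln^2(2n\kappa/\epsilon),
$$

*then every $u$-run of Algorithm 1 stops within $T$ steps with $V(G(\alpha))\le2\epsilon$. This includes the exact run.*

*Proof* Neither $T$ nor $r_*$ depends on $W$. Take $W=(2+2r_*)^T$. At step $k\le T$, the value tested in line 3a is at most $(2+2r_*)^k\le W$. So Algorithm 2 never restarts, and it coincides with Algorithm 1. Finally, $\ln M=O(n\kappa\ln^2(2n\kappa/\epsilon))$. □

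### 6.2 Short summary and discussion

Call a word length *safe* if every run at that precision stops with $V(G(\alpha))\le2\epsilon$. Fix data in $U$ with the linear kernel, a tolerance $\epsilon\le1$ and a threshold $W$, and let $\gamma\to\infty$. Theorem 5.1(c), Theorem 6.1 and Corollary 6.1 give Table 3.

**Table 3** Smallest safe word length on $U$

| Algorithm | Bits |
|---|---|
| FGSMO (a restart at every step) | $O(\log\gamma)$ |
| CFGSMO | $\Omega(\gamma)$ and $O(\gamma\log^2\gamma)$ |
| Restarted CFGSMO | $O(\log\gamma)$ |

The rule (2) matters in the example. Consider a planar limit iteration (7) that selects a maximal violating pair instead, and assume that no $v_k$ vanishes. Then $V(g_k)=|\rho_{k+1}|\,\|v_{k+1}\|^2$. Since $v_{k+1}$ is parallel to $v_{k-1}$,

$$
V(g_{k+1})\ge|h_k^Tg_{k+1}|=|\rho_{k+1}r_k|\,\|v_{k-1}\|\,\|v_{k+1}\|,
\qquad\text{so}\qquad
|r_k|\le\frac{V(g_{k+1})}{V(g_k)}\cdot\frac{\|v_{k+1}\|}{\|v_{k-1}\|}.
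$$

This bound telescopes, as for CG. It fails for (2), which can pass over a pair with a larger violation.

Large amplification also requires the working sets to form a cycle. In exact arithmetic, $s_k=\sum_m\pm R_{m,k}h_m$, where the sum runs over the steps since the last restart. Suppose that their working sets are distinct edges of a forest on the samples. Summing the entries of $s_k$ on one side of edge $m$ gives $R_{m,k}\le\|s_k\|_1/2\le\sqrt{n\kappa}$. With $W=n^{3/2}\kappa^{1/2}$, the exact Algorithm 2 therefore restarts only after a pair has been repeated or a cycle has been closed. The safe word length remains logarithmic for this choice of $W$.

## 7 Conclusion

The absence of box constraints makes a restart unnecessary for the convergence of CFGSMO in exact arithmetic. It does not make the recurrence numerically stable. On an open set of linear-kernel problems, the worst-case word length is linear in $\gamma$ up to logarithmic factors. One extra scalar restores a logarithmic word length for every positive semidefinite kernel and preserves the one-step gain guarantee.

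The exponential output error in Theorem 5.1(c) concerns adversarial errors in the standard model. Proposition 5.1 shows that other errors can cap the product $R_{1,k}$ at order $u^{-1/2}$. For a particular hardware rounding, what we prove is the amplification in part (a) and the sensitivity in part (b). The constants have not been made explicit, and we make no claim about how often the effect occurs on benchmark data. Whether a similar lower bound holds for the Gaussian kernel used in the experiments of [7] remains open.
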